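# Undoing Cost-Minimized Label-Flipping Attacks on LLM Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

A label-flipping attack on a Bradley–Terry reward model can be post-processed by a linear program so that it induces the same reward with fewer flips (Kusaka et al. 2025). We ask what the victim can still learn about the clean reward after this step. Call the fraction of labels that the linear program would save the *waste* $\delta$ of the attack. For log-concave features and bounded rewards, we prove that the minimax error of recovering the clean reward from $N$ comparisons in dimension $n$ is $\Theta(\delta+\sqrt{n/N})$. The number of flips does not enter. In particular, a cost-minimized attack can be undone even when it flips most of the labels. We also give a polynomial-time estimator whose dependence on $\delta$ is optimal up to logarithmic factors. It needs no trusted labels and does not know the feature distribution, the target, the cost or the waste.

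## 1 Introduction

**Poisoned preferences.** Reward models for large language models (LLMs) are fitted to pairwise preferences, and a malicious annotator can steer them by flipping labels (Wu et al. 2024; Wang et al. 2024). Defenses against adversarial flips have an error floor that grows with the fraction flipped. In general this floor is unavoidable. If the attacker resamples the labels from another reward, the result looks exactly like a clean dataset.

**Cost minimization.** Kusaka et al. (2025) observed that the trained reward depends on the labels only through $n$ linear statistics. Their Poisoning Cost Minimization (PCM) finds the cheapest labels with the same statistics as a given attack. The output has the same effect on training at a lower cost, so it appears to be a strictly better attack.

**Objective.** We ask whether the attacker gives something up. Can the victim reverse a cost-minimized attack? How far from minimal must an attack be for its damage to last?

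**Contributions.** We show that the damage no estimator can repair is proportional to the number of flips that PCM would save (Theorems 2 and 3). Applying PCM to an undetectable attack therefore turns it into one from which the clean reward can be estimated at the usual parametric rate. We then make recovery polynomial-time for every log-concave feature distribution (Theorem 4). For Gaussian features, cubic polynomials suffice however large the attack is.

## 2 Preliminaries

The dataset consists of $N$ triplets, each a context with two outputs. Let $\phi_i\in\mathbb R^n$ be the difference between the embeddings of the two outputs of triplet $i$, and let $\Phi$ have columns $\phi_i$. The label $\theta_i\in[0,1]$ is the fraction of annotators who prefer the first output. With $\sigma$ the sigmoid, write $\sigma_r=(\sigma(r\cdot\phi_i))_{i\le N}$. Standard training minimizes
$$\sum_i\big[\log(1+e^{r\cdot\phi_i})-\theta_i\,r\cdot\phi_i\big],$$
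and $r$ is a minimizer exactly when $\Phi\theta=\Phi\sigma_r$.

We treat vectors in $\mathbb R^N$ as functions of the index $i$. The symbols $\mathbb E_N$ and $\mathbb P_N$ denote averages over $i$. We write $\|f\|_p=(\mathbb E_N|f|^p)^{1/p}$ and $\|f\|=\|f\|_2$, and $|v|$ is the Euclidean norm. The *slab* of $v\in\mathbb R^n$ is
$$[v]=\{\,|v\cdot\phi|\le 1/2\,\}.$$
Finally, $\mathcal P_k$ is the space of polynomials in $\phi$ of degree at most $k$.

## 3 Related Works

Robust estimators for logistic models and for preference learning have error bounds that grow with the corrupted fraction (Prasad et al. 2018; Diakonikolas et al. 2019; Mandal et al. 2024). Consistency at a constant corruption rate is known when the corruption is random or oblivious (Bhatia et al. 2017; Chowdhury et al. 2024). Our attacker is fully adaptive. Klivans et al. (2025) allow most of the data to be added by an adversary, with classification error proportional to the best error on the contaminated set.

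The closest works are those of Kusaka et al. (2025) and Yang, Xu and Lai (2026a,b). The first two papers construct cheap flipping attacks. The third defends by trimming the $K$ comparisons of largest feature norm, with a bound that grows with the budget $K$. To our knowledge, no earlier guarantee depends on the excess cost of an attack in place of its cost. Since the excess never exceeds the cost, a bound in terms of the excess is the stronger statement.

Several tools are borrowed. Proposition 1 is a quantitative form of the generalized Neyman–Pearson lemma (Dantzig and Wald 1951). Our selection rule is a minimum-distance estimator in the style of Yatracos (1985). Polynomial regression under label noise goes back to Kalai et al. (2008). The idea of turning a nonnegative reweighting into a direction for online gradient descent comes from work on Tsybakov noise (Diakonikolas et al. 2020). Finding a subspace through Stein's identity follows Li (1992).

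## 4 Threat Model

**Victim.** The embedding is fixed. The victim observes $\Phi$ and the poisoned labels, and knows a constant $B\ge1$.

**Assumption 1.** The $\phi_i$ are i.i.d. from a centered log-concave distribution with covariance between $I/2$ and $2I$. Given $\Phi$, the clean labels $\theta_{O,i}\in[0,1]$ are independent with means $\sigma(r_O\cdot\phi_i)$, where $|r_O|\le B$.

This covers any number of annotators per triplet, including one. We write $\xi=\theta_O-\sigma_{r_O}$ for the annotation noise.

**Attacker.** The attacker sees everything and replaces $\theta_O$ by any $\theta\in[0,1]^N$. We call $\theta$ *admissible* if standard training on it yields a reward $r_A$ with $|r_A|\le B$. The victim can check this condition. Put $\zeta=\theta-\theta_O$. The cost is $\|\zeta\|_1$, and the *waste* is
$$\delta=\|\zeta\|_1-\mathrm{opt},\qquad \mathrm{opt}=\min\{\|\theta'-\theta_O\|_1:\ \theta'\in[0,1]^N,\ \Phi\theta'=\Phi\theta\}.$$
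The minimization is the linear program solved by PCM.

**Scope of the model.** There is no budget on the cost. For example, with Gaussian features, $|r_O|=B$ large and $r_A=-r_O$, even the cheapest attack flips nearly every label. Some spread in the features is necessary. If $n=1$ and $\phi=\pm1$, resampling the labels by a monotone coupling has no waste and cannot be detected.

## 5 Recovery from Minimum Cost Attack

Unnumbered constants $C,c>0$ depend only on $B$. All proofs are in the Appendix.

### 5.1 Unrestricted Computation

An attack with little waste leaves a hidden slab almost untouched, and it overwrites almost all labels outside a wider slab.

**Proposition 1.** *For every admissible $\theta$ there is $\lambda\in\mathbb R^n$ such that $t=\lambda\cdot\phi$ satisfies*
$$\mathbb E_N\big[|\zeta|\,(1-t\operatorname{sign}\zeta)_+\big]\le\delta,\tag{1}$$
$$\mathbb E_N\big[(t-1)_+(1-\theta)+(-t-1)_+\theta\big]\le\delta,\tag{2}$$
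$$\mathbb E_N\big[|t|\,\sigma(-|r_A\cdot\phi|)\big]\le1.\tag{3}$$
*Moreover, $\delta=0$ if and only if, for some $\lambda$, each $\theta_i$ minimizes $s\mapsto|s-\theta_{O,i}|-t_is$ on $[0,1]$.*

**Remark 1.** These sets of minimizers are intervals with endpoints in $\{0,\theta_{O,i},1\}$. Hence the output of PCM still has zero waste after it is rounded to the grid on which the clean labels lie. The waste is also zero for any attack that flips the binary labels with the largest positive values of a linear score $(1-2\theta_{O,i})\,v\cdot\phi_i$. Ranking flips by first-order influence is one such attack.

We will deduce from (3) that $|\lambda|\le\Lambda$, for a constant $\Lambda\ge B$ depending only on $B$. A *candidate* is a pair $(r,S)$, where $|r|\le B$ and $S$ is an intersection of at most two slabs $[v]$ with $|v|\le\Lambda$. Given a family $\mathcal C$ of candidates, the *selection rule* returns one that minimizes, to within $1/N$,
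$$D(r,S)=\sup_{(r',S')\in\mathcal C}\Big|\mathbb E_N\big[(\theta-\sigma_r)\,\mathbf 1_{S\cap S'}\operatorname{sign}((r-r')\cdot\phi)\big]\Big|.$$

**Theorem 2.** *Under Assumption 1, let $\hat r$ be selected from all candidates. With probability at least $0.99$, simultaneously for all admissible attacks,*
$$|\hat r-r_O|\le C\big(\delta+\sqrt{n/N}\big).$$

The rate cannot be improved for any target.

**Theorem 3.** *Fix a feature distribution as in Assumption 1, binary clean labels, a target $|r_A|\le B$ and $\delta_0\in[0,1]$. For every estimator there are $|r_O|\le B$ and a randomized attack with trained reward $r_A$ and waste at most $\delta_0$ such that, with probability at least $1/4$,*
$$|\hat r-r_O|\ge c\min\{1,\ \delta_0+\sqrt{n/N}\}.$$

Thus, to leave a lasting error $\Delta$ well above the sampling error, the attacker must exceed the minimum cost by order $\Delta N$ flips, and for $\Delta\le c$ this is enough.

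### 5.2 Polynomial Time

The estimator of Theorem 2 searches over all slabs in $\mathbb R^n$. This search can be avoided.

**Theorem 4.** *For every $B$ there are an integer $k$ and an estimator using $\mathrm{poly}(N)$ arithmetic operations with the following property. Let $M=(n+1)^k$ and $N\ge CM^2$. Under Assumption 1, with probability at least $0.99$, simultaneously for all admissible attacks,*
$$|\hat r-r_O|\le C\rho\log^k(e+1/\rho),\qquad \rho=\delta+\sqrt{\frac{M\log N}{N}}.$$
*If the features are standard Gaussian, one can take $k=4$ for every $B$.*

### 5.3 Recovery Method

The method first restricts to a set $K$ of comparisons on which overwritten labels are rare. It then learns the hidden slab. For any guess $v$, the flips that survive in $K\cap[v]$ point along $\lambda-v$, apart from those charged to the waste. Because they are rare, polynomial regression can separate them from the misfit of the current reward. This gives a direction in which to move $v$.

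**Algorithm 1** (input $K$). Set $v_1=0$. For $j=1,\dots,N$:

1. Put $S_j=K\cap[v_j]$. Minimize the training loss on $S_j$ over $|r|\le B$, stopping at a point $r_j$ whose residual $e_j=(\theta-\sigma_{r_j})\mathbf 1_{S_j}$ satisfies $\mathbb E_N[e_j\,(r-r_j)\cdot\phi]\le1/N$ for all $|r|\le B$.
2. Let $p_j$ be the least-squares projection of $e_j$ onto $\{q\mathbf 1_{S_j}:q\in\mathcal P_{k-1}\}$, and put $s_j=\|p_j\|$.
3. Put $g_j=\mathbb E_N[e_j|p_j|\phi]/s_j$, with $g_j=0$ if $s_j=0$. Let $v_{j+1}$ be the projection of $v_j+g_j/\sqrt N$ onto $\{|v|\le\Lambda\}$.

Return the pair $(r_j,S_j)$ with the smallest $s_j$.

*Log-concave features.* Let $\hat f$ be the least-squares projection of $\theta$ onto $\mathcal P_k$. Run Algorithm 1 with $K=\{|\hat f-\tfrac12|\le\tfrac14\}$.

*Gaussian features.* Equip $\mathcal P_2$ with the Gaussian $L^2$ norm, and define $\hat G:\mathcal P_2\to\mathbb R^n$ by $\hat Gp=\mathbb E_N[\theta\,(p\phi-\nabla p)]$. Let $V$ be spanned by its two leading left singular vectors, or $V=\mathbb R^n$ if $n\le2$. Take an $h$-net of $V\cap\{|v|\le\Lambda\}$, for a small constant $h=h(B)$. Run Algorithm 1 with $K=[v_0]$ for each $v_0$ in the net, and apply the selection rule to the outputs.

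## 6 Discussion

Cost minimization preserves the effect of an attack on standard training, but it makes the attack reversible. The error that remains after optimal recovery is proportional to the waste, whatever the target and the number of flips. A polynomial-time victim attains this dependence up to logarithmic factors.

The analysis has limits. It assumes a fixed embedding and a correctly specified Bradley–Terry model, and we report no experiments. The victim cannot observe $\delta$, so the bounds are not certificates. An attacker who anticipates the defense can still do lasting damage by wasting flips. The constants depend on $B$, and for general log-concave features so does the degree $k$, which we have not made explicit. We do not know the best dependence on $n$ that is achievable in polynomial time.

## References

- Bhatia, Jain, Kamalaruban, Kar (2017). Consistent robust regression. *NeurIPS*.
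- Boucheron, Bousquet, Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.
- Carbery, Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.
- Chowdhury, Kini, Natarajan (2024). Provably robust DPO. *ICML*.
- Dantzig, Wald (1951). On the fundamental lemma of Neyman and Pearson. *Ann. Math. Stat.* 22.
- Diakonikolas, Kamath, Kane, Li, Steinhardt, Stewart (2019). Sever. *ICML*.
- Diakonikolas, Kontonis, Tzamos, Zarifis (2020). Learning halfspaces with Tsybakov noise. arXiv preprint.
- Kalai, Klivans, Mansour, Servedio (2008). Agnostically learning halfspaces. *SIAM J. Comput.* 37.
- Klivans, Stavropoulos, Tian, Vasilyan (2025). The power of iterative filtering for supervised learning with (heavy) contamination. arXiv:2505.20177.
- Kusaka, Saito, Kudo, Tanabe, Wachi, Akimoto (2025). Cost-minimized label-flipping poisoning attack to LLM alignment. arXiv:2511.09105.
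- Li (1992). On principal Hessian directions for data visualization and dimension reduction. *JASA* 87.
- Lovász, Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Struct. Alg.* 30.
- Lubinsky (2007). A survey of weighted polynomial approximation with exponential weights. *Surv. Approx. Theory* 3.
- Mandal, Nika, Kamalaruban, Singla, Radanović (2024). Corruption robust offline reinforcement learning with human feedback. arXiv preprint.
- Prasad, Suggala, Balakrishnan, Ravikumar (2018). Robust estimation via robust gradient estimation. arXiv:1802.06485.
- Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- Wang, Wu, Chen, Vorobeychik, Xiao (2024). RLHFPoison. *ACL*.
- Wu, Wang, Xiao, Wang, Zhang, Vorobeychik (2024). Preference poisoning attacks on reward model learning. arXiv preprint.
- Yang, Xu, Lai (2026a). Efficient preference poisoning attack on offline RLHF. arXiv:2605.02495.
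- Yang, Xu, Lai (2026b). Robust direct preference optimization under preference label-flip attacks. arXiv:2610.24945.
- Yatracos (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Stat.* 13.

## Appendix A: Proofs

We use the following standard facts. Write $\|q\|_*=(\mathbb Eq^2)^{1/2}$ for the population norm. Let $\mathcal A_k$ be the family of Boolean combinations of at most 20 sets $\{q>0\}$ with $q\in\mathcal P_k$. Its VC dimension is $O((n+1)^k)$.

**(F1)** Marginals of log-concave laws are log-concave. An isotropic log-concave density on $\mathbb R$ is at most 1. In dimension at most 7, such a density is bounded below by an absolute positive constant on the ball of radius $1/9$ (Lovász and Vempala 2007, Section 5).

**(F2)** For a log-concave law and nonzero $q\in\mathcal P_k$, there is a constant $A_k$, depending only on $k$, such that $(\mathbb E|q|^j)^{1/j}\le A_kj^k\|q\|_*$ for $j\ge1$ and $\mathbb P(|q|\le\alpha\|q\|_*)\le A_k\alpha^{1/k}$ for $\alpha>0$ (Carbery and Wright 2001).

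**(F3)** For a class of VC dimension at most $d\le N$, with any fixed probability below 1, all its sets satisfy $|\mathbb P_N(A)-\mathbb P(A)|=O(\sqrt{d/N})$ and $\mathbb P_N(A)\le2\mathbb P(A)+O(d\log N/N)$. By the same chaining bound, $|\mathbb E_N[\xi\mathbf 1_A]|=O(\sqrt{d/N})$ (Boucheron et al. 2005).

**(F4)** For bounded continuous $f:\mathbb R\to\mathbb R$ and $a>0$, the infimum over polynomials $b$ of $\sup_x|b(x)-f(x)|e^{-a|x|}$ is zero (Bernstein's theorem; see Lubinsky 2007).

### A.1 Proof of Proposition 1

For $\lambda\in\mathbb R^n$ define
$$d_i=|\zeta_i|-\min_{s\in[0,1]}\big(|s-\theta_{O,i}|-t_i(s-\theta_i)\big).$$
Taking $s=\theta_i$ shows that $d_i\ge0$. Linear programming duality gives $\delta=\min_\lambda\mathbb E_Nd$, with the minimum attained. This proves the characterization of $\delta=0$.

Fix a minimizing $\lambda$. The choices $s=\theta_{O,i}$, $s=1$ and $s=0$ give, respectively,
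$$d_i\ge|\zeta_i|-t_i\zeta_i,\qquad d_i\ge(t_i-1)(1-\theta_i),\qquad d_i\ge(-t_i-1)\theta_i.$$
These imply (1) and (2). Since $\mathbb E_N[t\theta]=\mathbb E_N[t\sigma_{r_A}]$, we also have
$$0\le\mathrm{opt}=\mathbb E_N\min_s\big(|s-\theta_O|-t(s-\sigma_{r_A})\big).$$
With $s=\mathbf 1\{t>0\}$, the term being averaged is at most $1-|t|\,\sigma(-|r_A\cdot\phi|)$. This gives (3). ∎

### A.2 Proof of Theorem 2

The error never exceeds $2B$, so we may assume $N\ge Cn$.

**Lemma 5.** *There are $\Lambda\ge B$ and $\kappa>0$, depending only on $B$, such that the following hold with probability at least $0.995$.*

*(a) For all $|v_1|,\dots,|v_6|\le\Lambda$ and $|u|=1$,*
$$\mathbb P_N\big([v_1]\cap\dots\cap[v_6]\cap\{|u\cdot\phi|\ge\kappa\}\big)\ge\kappa.$$

*(b) For every admissible attack, $|\lambda|\le\Lambda$.*

*(c) For all $A\in\mathcal A_1$, $|\mathbb E_N[\xi\mathbf 1_A]|\le C\sqrt{n/N}$.*

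*Proof.* Let $|v_1|,\dots,|v_6|\le R$, and consider the marginal of $\phi$ on the span of these vectors and $u$. By (F1) and the covariance bounds, its density is bounded below on a ball about the origin of absolute radius. The concentric ball of radius $1/(2R)$ lies in all six slabs. Hence, for some $\kappa(R)>0$, the set in (a) with $\kappa=\kappa(R)$ has population probability at least $2\kappa(R)$. By (F3) its empirical probability is at least $\kappa(R)$.

Apply this first with $R=B$, the slab $[r_A]$ and $u=\lambda/|\lambda|$. Since $\sigma(-1/2)>1/3$, inequality (3) gives $|\lambda|\le3/\kappa(B)^2$. Set $\Lambda=\max\{B,3/\kappa(B)^2\}$ and $\kappa=\kappa(\Lambda)$. Part (c) is (F3). ∎

We work on this event from now on. Since $\sigma'\ge1/5$ on $[-1/2,1/2]$,
$$|\sigma_r-\sigma_{r'}|\ge\tfrac15|(r-r')\cdot\phi|\quad\text{on }[r]\cap[r'].\tag{4}$$

**Lemma 6.** *If $(\hat r,\hat S)$ is selected from $\mathcal C$, then every $(r,S)\in\mathcal C$ satisfies*
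$$|\hat r-r|\le C\big(\|\zeta\mathbf 1_S\|_1+\|\sigma_r-\sigma_{r_O}\|_1+\sqrt{n/N}\big).$$

*Proof.* Test each of the two candidates against the other in the definition of $D$, and subtract. This gives
$$\|(\sigma_r-\sigma_{\hat r})\mathbf 1_{S\cap\hat S}\|_1\le D(r,S)+D(\hat r,\hat S)\le2D(r,S)+1/N.$$
The set $S\cap\hat S\cap[r]\cap[\hat r]$ is an intersection of at most six slabs. By (4) and Lemma 5(a), the left side is at least $\kappa^2|r-\hat r|/5$. To bound $D(r,S)$, write $\theta-\sigma_r=\zeta+(\sigma_{r_O}-\sigma_r)+\xi$ and use Lemma 5(c). ∎

By Lemma 5(b), $(r_O,[\lambda])$ is a candidate. By (1), $\|\zeta\mathbf 1_{[\lambda]}\|_1\le2\delta$. Lemma 6 now proves Theorem 2. ∎

### A.3 Proof of Theorem 3

For labels $\theta'$, let $T(\theta')$ be a closest point to $\theta'$ in $\|\cdot\|_1$ among all $\theta\in[0,1]^N$ with $\Phi\theta=\Phi\sigma_{r_A}$, chosen by a fixed rule. The attack $T(\theta_O)$ has zero waste. It suffices to prove the bound for each of the two terms separately.

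*Sampling term.* Under the attack $T(\theta_O)$, the observation is a fixed function of the clean data. The Kullback–Leibler divergence between the clean data laws for $r$ and $r'$ is at most
$$\tfrac N8\,\mathbb E((r-r')\cdot\phi)^2\le\tfrac N4|r-r'|^2.$$
Fano's inequality on a packing of a ball of radius $c\min\{1,\sqrt{n/N}\}$ gives the bound. For bounded $n$, use the two-point bound instead (Tsybakov 2009, Chapter 2).

*Waste term.* Let $\delta_0>0$ and $|r_1|=\delta_0/10$. If $r_O=r_1$, the attacker outputs $T(\theta_O)$.

If $r_O=0$, the attacker first draws labels $\theta'$ with the law of clean labels for $r_1$, optimally coupled to $\theta_O$. Then $\mathbb E\|\theta'-\theta_O\|_1\le\mathbb E|r_1\cdot\phi|/4\le\delta_0/20$. If $\|\theta'-\theta_O\|_1\le\delta_0/2$, which has probability at least $0.9$, the attacker outputs $T(\theta')$. Otherwise it outputs $T(\theta_O)$.

The cost and the optimum are both 1-Lipschitz in the clean labels, so the waste is always at most $\delta_0$. The two observed laws are within total variation $0.1$. Under one of them, the error is therefore at least $\delta_0/20$ with probability at least $0.45$. ∎

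### A.4 Proof of Theorem 4

Fix $k\ge4$ and $\gamma\in(0,1/4]$. From here on $C$ may also depend on $k$ and $\gamma$, which will be chosen as functions of $B$. The numbered constants $C_0,C_1,C_2$ are absolute. Put
$$\nu=\sqrt{M\log N/N},\qquad \rho=\delta+\nu,\qquad\bar\rho=\rho\log^k(1/\rho).$$
We may assume that $\rho$ is below any prescribed constant, since the theorem is trivial otherwise.

Split the flips as $\zeta=\zeta'+\zeta''$, where $\zeta'=\zeta\,\mathbf 1\{t\operatorname{sign}\zeta\ge1-\gamma\}$. By (1), $\|\zeta''\|_1\le\delta/\gamma$. Define a function of $\phi$ by
$$F=\sigma(r_O\cdot\phi)\,\mathbf 1\{|t|\le1\}+\mathbf 1\{t>1\}.$$

**Lemma 7.** *With probability at least $0.995$, the following hold for all such attacks, all $A\in\mathcal A_k$, all $q\in\mathcal P_k$ and all $|u|=1$.*

*(a) $|\mathbb P_N(A)-\mathbb P(A)|\le C\nu$ and $\frac12\|q\|_*\le\|q\|\le2\|q\|_*$.*

*(b) $\|u\cdot\phi\|\le3$, and $\|u\cdot\phi\|_{2j}\le C_0j$ for $j\le k$. If $\deg q<k$, then $\|q\,(u\cdot\phi)\|\le C\|q\|$.*

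*(c) $\|q\|\le C\|q\mathbf 1_S\|$ whenever $\mathbb P_N(S)\ge\kappa/2$.*

*(d) $|\mathbb E_N[\xi\mathbf 1_Aq]|\le C\nu\|q\|$ and $\|\zeta''q\|_1\le C\bar\rho\|q\|$.*

*(e) $\mathbb P_N(||t|-1|\le a)\le C_0\sqrt a+C\nu$ for $0<a\le1/4$.*

*(f) $\theta=F+\xi\mathbf 1\{|t|\le1\}+\vartheta$ with $\|\vartheta\|\le C\rho^{1/8}$.*

We next say precisely what it means for overwritten labels to be rare in $K$. Call $K$ an *$\eta$-screen* if it is defined by two polynomial inequalities of degree at most $k$ and has the following properties.

- **(S1)** For all $|v_1|,|v_2|,|v_3|\le\Lambda$ and $|u|=1$, we have $\mathbb P_N(K\cap[v_1]\cap[v_2]\cap[v_3]\cap\{|u\cdot\phi|\ge\kappa\})\ge\kappa/2$.
- **(S2)** Some $Q\in\mathcal P_{k-3}$ satisfies $\|Q\mathbf 1_K\|_4\le\eta$, and $Q\operatorname{sign}t\ge1$ on $K\cap\{|t|\ge1-\gamma\}$.

The next three lemmas hold on the events of Lemmas 5 and 7.

**Lemma 8.** *There is $\eta>0$, depending on $B$ but not on $k$ or $\gamma$, such that on any $\eta$-screen Algorithm 1 returns $(r,S)$ with $|r-r_O|+\|\zeta\mathbf 1_S\|_1\le C\bar\rho$.*

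**Lemma 9.** *For every $\eta>0$ there are $k$ and $\gamma$, depending only on $\eta$ and $B$, such that $\{|\hat f-\frac12|\le\frac14\}$ is an $\eta$-screen once $\rho$ is small enough.*

**Lemma 10.** *Let the features be standard Gaussian, $k=4$, $\gamma=1/4$ and $h=\eta/(16C_0)$. Once $\rho$ is small enough, $[v_0]$ is an $\eta$-screen for some $v_0$ in the net.*

Lemmas 8 and 9 give the general bound. In the Gaussian case, all outputs of Algorithm 1 are candidates. By Lemmas 8 and 10, one of them satisfies the bound of Lemma 8. Since $\|\sigma_r-\sigma_{r_O}\|_1\le|r-r_O|$, Lemma 6 transfers that bound to the selected output.

The net has constant size. Step 1 of Algorithm 1 is a smooth convex problem on a ball, and the Frank–Wolfe method meets its stopping condition in polynomially many iterations. The remaining steps are linear algebra in dimension at most $M\le N$. ∎

### A.5 Proof of Lemma 7

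(a) The first claim is (F3). For the second, take a population-orthonormal basis of $\mathcal P_k$. By (F2), its empirical Gram matrix has expected squared Frobenius distance at most $CM^2/N$ from the identity. Apply Markov's inequality.

(b) Apply (a) to $(u\cdot\phi)^j$ and to $q\,(u\cdot\phi)$, and bound the population norms using (F2) and Cauchy–Schwarz. The first two bounds use (F2) only in degree one, so $C_0$ is absolute.

(c) By (F2) and (a), there is a constant $\alpha>0$ with $\mathbb P_N(|q|\le\alpha\|q\|_*)\le\kappa/4$ for all nonzero $q$. Hence $\|q\mathbf 1_S\|^2\ge\alpha^2\|q\|_*^2\,\kappa/4$.

(d) Condition on $\Phi$. The family $\mathcal A_k$ has at most $N^{CM}$ traces on the sample. For each trace, the unit sphere of $\{q\mathbf 1_A\}$ has a $1/2$-net of size at most $5^M$. Hoeffding's inequality and a union bound give the first claim.

For the second, let $L=C\log^k(1/\rho)$. By (F2) and Markov's inequality for a moment of order $\log(1/\rho)$, we have $\mathbb P(|q|>L\|q\|_*)\le\rho^2$. By (F3), the empirical probability of this set is at most $C\rho^2$. As $|\zeta''|\le1$, splitting at this threshold and using Cauchy–Schwarz gives
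$$\|\zeta''q\|_1\le(\delta/\gamma)L\|q\|_*+C\rho\|q\|\le C\bar\rho\|q\|.$$

(e) The population probability is $O(a/|\lambda|)$ by (F1), and $O(|\lambda|)$ by Markov's inequality. It is therefore $O(\sqrt a)$. Apply (a).

(f) On $\{|t|\le1\}$ we have $\vartheta=\zeta$, and elsewhere $\vartheta=\theta-\mathbf 1\{t>0\}$. Thus $|\vartheta|\le1$. By (1) and (2),
$$\|\vartheta\|^2\le\|\vartheta\|_1\le2\delta/a+\mathbb P_N(||t|-1|\le a).$$
Take $a=\sqrt\rho$ and use (e). ∎

### A.6 Proof of Lemma 8

Fix an iteration and drop the index $j$. Put
$$\Delta=|r-r_O|,\qquad m=\sigma_{r_O}-\sigma_r,\qquad w=\xi+\zeta'',$$
so that $e=(\zeta'+m+w)\mathbf 1_S$. Lemma 7(b,d) gives $\|m\|\le\Delta$ and
$$|\mathbb E_N[w\mathbf 1_Aq]|\le C\bar\rho\|q\|\qquad(A\in\mathcal A_k,\ q\in\mathcal P_k).\tag{5}$$
Measure the surviving flips by
$$Z=\max_{|u|=1}\mathbb E_N\big[|\zeta'|\mathbf 1_S\,(1+(u\cdot\phi)^2)\big].$$

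*Step 1: the error is controlled by $Z$.* Let $\mu=\kappa^3/10$. We claim that
$$\Delta\le Z/\mu+C\bar\rho.\tag{6}$$
This is clear if $\Delta\le N^{-1/2}$. Otherwise put $u=(r_O-r)/\Delta$. The product $m\,(u\cdot\phi)$ is nonnegative. Applying (4) and (S1) with the slabs $[v],[r],[r_O]$ gives $\mathbb E_N[m\mathbf 1_S\,u\cdot\phi]\ge\mu\Delta$. The stopping condition gives $\mathbb E_N[e\,u\cdot\phi]\le1/(N\Delta)\le N^{-1/2}$. Subtracting and using (5), we obtain $\mu\Delta\le Z+C\bar\rho$.

*Step 2: $Z$ is much smaller than $s$.* Let $\Pi$ be the projection used in the algorithm. By (S2), $\zeta'Q\ge|\zeta'|$ on $K$. The polynomial $Q\,(1+(u\cdot\phi)^2)$ belongs to $\mathcal P_{k-1}$. By Hölder's inequality and Lemma 7(b), its restriction to $S$ has norm at most $C_1\eta$. Hence
$$Z\le C_1\eta\,\|\Pi(\zeta'\mathbf 1_S)\|\le C_1\eta\,(s+\Delta+C\bar\rho).$$
Here $\|\Pi(w\mathbf 1_S)\|\le C\bar\rho$ follows from (5) and Lemma 7(c). If $C_1\eta\le\mu/2$, combining this with (6) gives
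$$Z\le2C_1\eta s+C\bar\rho,\qquad\Delta\le\frac{2C_1\eta}{\mu}\,s+C\bar\rho.\tag{7}$$

*Step 3: $g$ points toward $\lambda$.* Suppose that $s>0$, and write $p/s=q\mathbf 1_S$ with $q\in\mathcal P_{k-1}$. Then $\|q\mathbf 1_S\|=1$, and $\|q\|\le C$ by Lemma 7(c). Thus
$$s=\mathbb E_N[eq]\le\|\zeta'q\mathbf 1_S\|_1+\Delta+C\bar\rho.$$
Let $y=\lambda-v$, so that $|y|\le2\Lambda$. On the support of $\zeta'\mathbf 1_S$,
$$\operatorname{sign}(\zeta')\,y\cdot\phi\ge1-\gamma-\tfrac12\ge\tfrac14.$$
Now expand $g\cdot y=\mathbb E_N[e\,|q|\,y\cdot\phi]$ into three terms.

- The contribution of $\zeta'$ is at least $\frac14\|\zeta'q\mathbf 1_S\|_1$.
- The contribution of $m$ has absolute value at most $\|m\,(y\cdot\phi)\|\le C_2\Lambda\Delta$, by Cauchy–Schwarz and the fourth moments in Lemma 7(b).
- The contribution of $w$ has absolute value at most $C\bar\rho$. To see this, apply (5) to $q\,(y\cdot\phi)$ on the sets $S\cap\{q>0\}$ and $S\cap\{q<0\}$.

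Therefore $g\cdot y\ge s/4-(\frac14+C_2\Lambda)\Delta-C\bar\rho$. Choose $\eta$ so that also $(\frac14+C_2\Lambda)\,2C_1\eta/\mu\le\frac18$. This choice depends only on $B$. By (7),
$$g\cdot(\lambda-v)\ge s/8-C\bar\rho.\tag{8}$$
This also holds when $s=0$.

*Step 4: some $s_j$ is small.* Since $|e_j|\le1$, Cauchy–Schwarz gives $|g_j|\le3$. Projection does not increase the distance to $\lambda$, so
$$|v_{j+1}-\lambda|^2\le|v_j-\lambda|^2-\frac2{\sqrt N}\,g_j\cdot(\lambda-v_j)+\frac9N.$$
Summing over $j$, the average of $g_j\cdot(\lambda-v_j)$ is at most $(\Lambda^2+9)/(2\sqrt N)$. By (8), $\min_js_j\le C\bar\rho$. For the returned iterate, (7) gives $\Delta+Z\le C\bar\rho$. Finally, $\|\zeta\mathbf 1_S\|_1\le Z+\delta/\gamma$. ∎

### A.7 Proof of Lemma 9

*Approximation.* Let $f:\mathbb R\to[0,1]$ be continuous and let $\varepsilon,T>0$. We claim that there is a polynomial $b$ such that, for all sufficiently large $k$,
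$$|b-f|\le\varepsilon\ \text{ on }[-T,T],\qquad\|(b-f)(v\cdot\phi)\|_{16}\le\varepsilon\ \text{ for all }|v|\le\Lambda.\tag{9}$$
Put $a=1/(2eC_0\Lambda)$ and $\varepsilon'=\varepsilon^{16}\min\{1/4,e^{-aT}\}$. By (F4), some polynomial $b$ satisfies $|b-f|^{16}\le\varepsilon'e^{a|x|}$ everywhere. This gives the first bound.

Since $|b-f|^{16}$ grows only polynomially, it is at most $2\varepsilon'\sum_{j\le k}(a|x|)^j/j!$ everywhere once $k$ is large. Lemma 7(b) gives $\mathbb E_N|v\cdot\phi|^j\le(C_0\Lambda j)^j$ for $1\le j\le k$. Using $j^j/j!\le e^j$, the empirical mean of this sum at $x=v\cdot\phi$ is at most $2\varepsilon'\sum_j2^{-j}\le\varepsilon^{16}$. This proves (9).

*The regression is accurate.* Fix $\beta>0$. In the definition of $F$, replace the two indicators by continuous functions of $t$ that differ from them only in a narrow band around $|t|=1$. Then replace these two functions, and $\sigma$, by polynomials from (9). By Lemma 7(e) and Hölder's inequality, $F$ is within $\beta/2$ of $\mathcal P_k$ in $\|\cdot\|$, provided that $k$ is large in terms of $\beta$ and $B$ and that $\rho$ is small. Lemma 7(d,f) then gives
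$$\|\hat f-F\|\le\beta/2+C\nu+C\rho^{1/8}\le\beta.$$

*Property (S1).* On $[r_O]\cap[\lambda]$ we have $|F-\frac12|\le\frac18$. Hence $\mathbb P_N([r_O]\cap[\lambda]\setminus K)\le64\beta^2$. If $64\beta^2\le\kappa/2$, then (S1) follows from Lemma 5(a) with $[r_O]$ and $[\lambda]$ as two additional slabs.

*Property (S2).* On $\{|t|>1\}$ we have $F\in\{0,1\}$. For $\gamma\le1/8$, Lemma 7(e) therefore gives
$$\mathbb P_N(K\cap\{|t|>1-2\gamma\})\le\pi:=16\beta^2+C_0\sqrt{2\gamma}+C\nu.$$
Let $f$ be continuous with values in $[0,1]$, equal to 0 for $|x|\le1-2\gamma$ and to 1 for $|x|\ge1-\gamma$. Take $b$ from (9), with $\varepsilon\le1/2$ and $T\ge1$, and define
$$Q=6t\,\big(b(t)^2+t^2/T^2\big).$$
If $1-\gamma\le|t|\le T$, then $Q\operatorname{sign}t\ge6\cdot\frac34\cdot\frac14>1$. If $|t|>T$, then $Q\operatorname{sign}t\ge6$. Moreover,
$$\|Q\mathbf 1_K\|_4\le6\|t\|_8\,(\varepsilon+\pi^{1/16})^2+6\|t\|_{12}^3/T^2.$$
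By Lemma 7(b), the two norms of $t$ are at most $6C_0\Lambda$, independently of $k\ge6$.

Now choose the parameters in order. First take $T$ large and $\varepsilon,\beta,\gamma$ small, so that the last display is at most $\eta/2$ without the term $C\nu$ in $\pi$. Next take $k$ large enough for all uses of (9), with $k\ge\deg Q+3$. Finally take $\rho$ small. ∎

### A.8 Proof of Lemma 10

Define the population map $Gp=\mathbb E[F\,(p\phi-\nabla p)]$ on $\mathcal P_2$. We first show that
$$\|\hat G-G\|_{\mathrm{op}}\le\varepsilon:=C\rho^{1/8}.\tag{10}$$
For $|u|=1$ and $\|p\|_*=1$, the cubic $H=(u\cdot\phi)p-\partial_up$ satisfies $\|H\|_*\le C$. By Lemma 7(a,d,f), $|\mathbb E_N[(\theta-F)H]|\le C\rho^{1/8}$.

Clipping $H$ at $\pm L$ changes both $\mathbb E_N[FH]$ and $\mathbb E[FH]$ by at most $C/L$. The clipped product is a signed integral, of total weight $2L$, of indicators of sets $\{F>a\}\cap\{\pm H>a'\}$. These sets belong to $\mathcal A_4$. By Lemma 7(a),
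$$|\mathbb E_N[FH]-\mathbb E[FH]|\le C(L\nu+1/L).$$
Taking $L=\nu^{-1/2}$ proves (10).

Gaussian integration by parts gives
$$Gp=r_O\,\mathbb E\big[\sigma'(r_O\cdot\phi)\mathbf 1\{|t|\le1\}\,p\big]+\lambda\int p\,dJ.$$
Here $J$ is the positive measure on $\{|t|=1\}$ that arises from the jumps of $F$. It is zero if $\lambda=0$. Otherwise its total mass is the density of $t$ at 1 multiplied by
$$\mathbb E[\sigma(-r_O\cdot\phi)\mid t=1]+\mathbb E[\sigma(r_O\cdot\phi)\mid t=-1].$$
In particular, $G$ has rank at most two. By (10), the third singular value of $\hat G$ is at most $\varepsilon$. Hence $\operatorname{dist}(Gp,V)\le2\varepsilon\|p\|_*$ for every $p\in\mathcal P_2$.

First take $p=1-t^2$, which vanishes on the support of $J$. Then
$$Gp=r_O\,\mathbb E\big[\sigma'(r_O\cdot\phi)(1-t^2)_+\big].$$
The scalar factor is at least $c$, as one sees by restricting to $[r_O]\cap[\lambda]$. Thus $\operatorname{dist}(r_O,V)\le C\varepsilon$.

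Next take $p=1$. It follows that $J(\mathbb R^n)\operatorname{dist}(\lambda,V)\le C\varepsilon$. Suppose that $h\le|\lambda|\le\Lambda$. Then the density of $t$ at 1 is bounded below, and given $t=\pm1$ the variable $r_O\cdot\phi$ is Gaussian with mean at most $B/h$ in absolute value and variance at most $B^2$. So $J(\mathbb R^n)\ge c$, and $\operatorname{dist}(\lambda,V)\le h$ once $\rho$ is small. If $|\lambda|<h$, the same conclusion is immediate.

Some net point $v_0$ therefore satisfies $|\lambda-v_0|\le2h$. Put $K=[v_0]$ and $Q=4(\lambda-v_0)\cdot\phi$. Property (S1) follows from Lemma 5(a). On $K\cap\{|t|\ge3/4\}$ we have $Q\operatorname{sign}t\ge4(\frac34-\frac12)=1$. Finally, Lemma 7(b) gives $\|Q\|_4\le16C_0h=\eta$, which proves (S2). ∎
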